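# A short proof of the oracle property of SCAD in possibly singular designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Lin (2002) proved that least squares with the SCAD penalty has a root $n$ consistent local minimizer with the oracle property, even when the design is singular. Their theorem assumes a fixed number of factors, i.i.d. errors of finite variance, and a convergent Gram matrix. It also requires a nonsingular limit and vanishing leverages for the active factors, and a tuning parameter with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. We give a short proof under the same assumptions. A single identity shows that, with probability tending to one, the criterion increases strictly along every segment that starts at the oracle estimator and stays within distance $\lambda_n$ of the true parameter. This produces the local minimizer and excludes all others in that ball at the same time. The remaining steps are a variance calculation and the classical central limit theorem for least squares.

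*Keywords:* Local minimizer; Oracle property; Penalized least squares; SCAD; Supersaturated design

## 1. Introduction

A screening experiment often involves many factors, of which only a few matter. When runs are expensive, the design may be supersaturated, so that its columns are linearly dependent. Li and Lin (2002) proposed to analyze such experiments by least squares with the smoothly clipped absolute deviation (SCAD) penalty. Their main theorem carries the oracle property of Fan and Li (2001) over to fixed designs that may be singular. Its proof bounds the criterion on a small sphere, examines the signs of its partial derivatives, and then expands the estimating equations.

Later work took a more direct route. Kim et al. (2008) started from the oracle estimator, which is the least squares fit on the active factors, and showed that it is itself a local minimizer. Lv and Fan (2009) and Fan and Lv (2011) gave general sufficient conditions for such a verification. Shin and Park (2026) give a recent argument of this type for a related criterion with a nonsingular design. To identify other local solutions with the oracle estimator, Zhang and Zhang (2012) and Loh and Wainwright (2017) used further conditions on the design, while Xiong et al. (2011) and Fan et al. (2014) analyzed particular algorithms. The work of Fan et al. (2014) is the closest to ours. We take the oracle candidate from Kim et al. (2008), and our conditions on the signal and on the residual correlations are essentially those of Fan et al. (2014).

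The contribution of this note is a simpler argument. We write down the exact value of the criterion along a segment issuing from the oracle estimator. Existence and local uniqueness can both be read from that formula. No optimality criterion, subgradient, Taylor remainder, compactness argument or auxiliary optimization problem is needed.

Section 2 fixes the notation and states the theorem. Section 3 compares the proof with earlier ones and gives an example. The proof is in Section 4, and Section 5 concludes.

## 2. Penalized least squares for screening

### 2.1. Preliminary

Consider the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon, \tag{2.1}$$

where $\mathbf X$ is a nonrandom $n\times d$ matrix. The dimension $d$ and the vector $\boldsymbol\beta_0$ do not depend on $n$. With $\|\cdot\|$ the Euclidean norm, the criterion is

$$Q(\boldsymbol\beta)=\frac1{2n}\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\sum_{j=1}^d p_\lambda(|\beta_j|),\qquad \lambda=\lambda_n>0. \tag{2.2}$$

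The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$. Here $a>2$ is fixed; Li and Lin take $a=3.7$. We use only two of its properties:

$$p_\lambda(t)=\lambda t\ \text{ on }[0,\lambda],\qquad p_\lambda\ \text{ is constant on }[a\lambda,\infty). \tag{2.3}$$

### 2.2. Asymptotic properties

Order the factors so that $\beta_{j0}\ne0$ exactly when $j\le s$. Split every $d$-vector after its $s$th coordinate, so that $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^{\mathrm T},\mathbf 0^{\mathrm T})^{\mathrm T}$. Empty blocks are omitted. Let $\mathbf X_1$ be the matrix of the first $s$ columns of $\mathbf X$, with rows $\mathbf x_{1k}^{\mathrm T}$. The conditions of Li and Lin (2002) are:

(C1) $\max_{1\le k\le n}\mathbf x_{1k}^{\mathrm T}(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}\mathbf x_{1k}\to0$.

(C2) $\mathbf X^{\mathrm T}\mathbf X/n$ converges to a finite matrix $\mathbf V$ whose leading $s\times s$ block $\mathbf V_{11}$ is positive definite.

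Both $\mathbf X^{\mathrm T}\mathbf X$ and $\mathbf V$ may be singular.

**Theorem 1** (Li and Lin, 2002). *Let the errors in* (2.1) *be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Assume* (C1) *and* (C2), *and let $p_\lambda$ be the SCAD penalty with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.*

(a) (Root $n$ consistency). *There is an estimator $\hat{\boldsymbol\beta}$ that satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2})$ and is a local minimizer of $Q$ with probability tending to one.*

(b) (Oracle property). *Every estimator with the two properties in* (a) *satisfies $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and*

$$\sqrt n(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\to \mathrm N(\mathbf 0,\sigma^2\mathbf V_{11}^{-1})\quad\text{in distribution.}$$

The original wording of (b) can be read as referring to one such estimator or to all of them. We prove the stronger reading.

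The proof in Section 4 also gives a finite-sample statement. Suppose that

$$\mathbf X_1\text{ has full column rank}\quad\text{and}\quad|\beta_{j0}|\ge(a+1)\lambda\ \text{ for all } j\le s. \tag{2.4}$$

Define the oracle estimator $\tilde{\boldsymbol\beta}$ by $\tilde{\boldsymbol\beta}_1=(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}\mathbf X_1^{\mathrm T}\mathbf y$ and $\tilde{\boldsymbol\beta}_2=\mathbf 0$. Put

$$B=\{\boldsymbol\beta:\|\boldsymbol\beta-\boldsymbol\beta_0\|<\lambda\},\qquad K_n=\operatorname{tr}\{(\mathbf X_1^{\mathrm T}\mathbf X_1/n)^{-1}\}+\operatorname{tr}(\mathbf X^{\mathrm T}\mathbf X/n).$$

Under (2.4) and the error assumption of Theorem 1, $\tilde{\boldsymbol\beta}$ is the unique local minimizer of $Q$ in $B$ with probability at least $1-\sigma^2K_n/(n\lambda^2)$. This holds for any $n$ and $d$, including $d>n$.

## 3. Comparison and example

A proof of Theorem 1 must find a root $n$ consistent local minimizer, and it must also deal with every other one. Table 1 shows how the available routes handle these two tasks. All of them finish with the same central limit theorem.

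**Table 1.** Routes to Theorem 1

| Route | Finding one local minimizer | Treating all the others |
|---|---|---|
| Fan and Li (2001); Li and Lin (2002) | Stochastic bound on a sphere, and compactness | Signs of partial derivatives, then expansion of the estimating equations |
| Oracle candidate with a criterion such as Lv and Fan (2009, Theorem 1) | Prove the criterion, then check stationarity, inactive scores and curvature | A separate argument is needed |
| Local linear approximation (Fan et al., 2014, Theorems 1 and 2) | Show that the oracle estimator is a fixed point, then deduce local minimality | Solve a weighted $L_1$ surrogate, then show that a local minimizer solves its own surrogate |
| This note | Identity (4.1) at $t=1$ | Identity (4.1) as $t\uparrow1$ |

The third route deserves particular credit. Fan et al. (2014) show that one step of local linear approximation returns the oracle estimator when it starts within $\lambda$ of $\boldsymbol\beta_0$, provided the signal is large enough and the inactive scores are below $\lambda$. The convexity inequality behind their result involves the same kind of sum over inactive coordinates as (4.1). Our Lemma 1 can be deduced from their theorems by adding the two linking steps listed in the table, so we do not regard its conclusion as essentially new. Working with $Q$ itself, and keeping an exact identity along the whole segment, removes both the surrogate and the linking steps.

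The next example shows that the radius of $B$ has the right order in general. It also shows that root $n$ consistency cannot be replaced by consistency in part (b).

**Example 1** (Two aliased factors). Let $\mathbf X$ have columns $\mathbf u,\mathbf v,\mathbf v$, where $\mathbf u$ is a vector of ones and $\mathbf v$ has alternating entries $\pm1$. Take $\boldsymbol\beta_0=(1,0,0)^{\mathrm T}$, with errors and $\lambda_n$ as in Theorem 1. Conditions (C1) and (C2) hold.

Let $b_1,b_2$ be the least squares coefficients of $\mathbf y$ on $\mathbf u,\mathbf v$. Then $b_1-1$ and $b_2$ are $O_P(n^{-1/2})$. The point

$$\boldsymbol\beta^*=(b_1,\ b_2+2a\lambda_n,\ -2a\lambda_n)^{\mathrm T}$$

minimizes the residual sum of squares. With probability tending to one, all its coordinates exceed $a\lambda_n$ in absolute value. The penalty is then constant near $\boldsymbol\beta^*$, so $\boldsymbol\beta^*$ is a local minimizer of $Q$. It lies at distance $O_P(\lambda_n)$ from $\boldsymbol\beta_0$, yet it retains both inactive factors.

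## 4. Proofs

We use two lemmas, the first of which is deterministic. Under (2.4), write

$$\mathbf g=\frac1n\mathbf X^{\mathrm T}(\mathbf y-\mathbf X\tilde{\boldsymbol\beta}),\qquad W=\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|^2+\|\mathbf g\|^2 .$$

The normal equations say that $g_j=0$ for $j\le s$.

**Lemma 1.** *If* (2.4) *holds and $W<\lambda^2$, then $\tilde{\boldsymbol\beta}$ is a local minimizer of $Q$, and it is the only one in $B$.*

**Proof.** Since $W<\lambda^2$, we have $\tilde{\boldsymbol\beta}\in B$ and $|g_j|<\lambda$ for all $j$. Every $\boldsymbol\beta\in B$ has $|\beta_j|>a\lambda$ for $j\le s$ and $|\beta_j|<\lambda$ for $j>s$. By (2.3), the penalty on $B$ is therefore a constant plus $\lambda\sum_{j>s}|\beta_j|$.

Let $\tilde{\boldsymbol\beta}+\mathbf h$ be any other point of $B$. The segment joining it to $\tilde{\boldsymbol\beta}$ lies in $B$, so expanding the square gives

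$$Q(\tilde{\boldsymbol\beta}+t\mathbf h)-Q(\tilde{\boldsymbol\beta})=t^2\,\frac{\|\mathbf X\mathbf h\|^2}{2n}+t\sum_{j>s}\bigl(\lambda|h_j|-g_jh_j\bigr),\qquad 0\le t\le1. \tag{4.1}$$

Both coefficients are nonnegative. If $\mathbf h_2\ne\mathbf 0$, the second is positive. If $\mathbf h_2=\mathbf 0$, then $\mathbf X\mathbf h=\mathbf X_1\mathbf h_1\neq\mathbf 0$ and the first is positive. Hence (4.1) is strictly increasing in $t$.

Taking $t=1$ shows that $\tilde{\boldsymbol\beta}$ minimizes $Q$ on the open set $B$. Letting $t\uparrow1$ shows that $\tilde{\boldsymbol\beta}+\mathbf h$ is not a local minimizer. □

**Lemma 2.** *If $\mathbf X_1$ has full column rank and the errors are as in Theorem* 1, *then $\mathrm E W\le\sigma^2K_n/n$.*

**Proof.** Let $\mathbf H$ be the orthogonal projection onto the column space of $\mathbf X_1$. Since $\mathbf y=\mathbf X_1\boldsymbol\beta_{10}+\boldsymbol\varepsilon$,

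$$\tilde{\boldsymbol\beta}_1-\boldsymbol\beta_{10}=(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}\mathbf X_1^{\mathrm T}\boldsymbol\varepsilon,\qquad \mathbf g=\frac1n\mathbf X^{\mathrm T}(\mathbf I-\mathbf H)\boldsymbol\varepsilon. \tag{4.2}$$

These vectors have mean zero. Their covariance matrices are $\sigma^2(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}$ and $\sigma^2\mathbf X^{\mathrm T}(\mathbf I-\mathbf H)\mathbf X/n^2$, and the latter is at most $\sigma^2\mathbf X^{\mathrm T}\mathbf X/n^2$ in the positive semidefinite order. Taking traces gives the bound. □

The only limit theorem we quote is the one Li and Lin also use, due to Hájek and Šidák (1967, Section V.1.2). It states that if the $\varepsilon_k$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and constants $c_{nk}$ satisfy $\max_kc_{nk}^2/\sum_kc_{nk}^2\to0$, then $\sum_kc_{nk}\varepsilon_k/(\sum_kc_{nk}^2)^{1/2}\to\mathrm N(0,\sigma^2)$ in distribution.

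**Proof of Theorem 1.** By (C2) and $\lambda_n\to0$, condition (2.4) holds for all large $n$, and $K_n=O(1)$. Lemma 2 and Markov's inequality give $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2})$ and

$$P(W\ge\lambda_n^2)\le\frac{\sigma^2K_n}{n\lambda_n^2}\to0 .$$

By Lemma 1, the estimator $\tilde{\boldsymbol\beta}$ has both properties in (a).

Now let $\hat{\boldsymbol\beta}$ be any estimator with those properties. Since $\sqrt n\lambda_n\to\infty$, we have $P(\hat{\boldsymbol\beta}\in B)\to1$. Lemma 1 then gives $P(\hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta})\to1$. In particular $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$, and it suffices to find the limit law of $\tilde{\boldsymbol\beta}_1$.

Fix a nonzero $\mathbf z\in\mathbb R^s$. By (4.2),

$$\sqrt n\,\mathbf z^{\mathrm T}(\tilde{\boldsymbol\beta}_1-\boldsymbol\beta_{10})=\sum_kc_{nk}\varepsilon_k,\qquad c_{nk}=\sqrt n\,\mathbf z^{\mathrm T}(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}\mathbf x_{1k}.$$

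By (C2) and the Cauchy–Schwarz inequality, respectively,

$$\sum_kc_{nk}^2=n\,\mathbf z^{\mathrm T}(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}\mathbf z\to\mathbf z^{\mathrm T}\mathbf V_{11}^{-1}\mathbf z,\qquad \frac{c_{nk}^2}{\sum_ic_{ni}^2}\le\mathbf x_{1k}^{\mathrm T}(\mathbf X_1^{\mathrm T}\mathbf X_1)^{-1}\mathbf x_{1k}.$$

The last bound tends to zero uniformly in $k$ by (C1). Hence $\sum_kc_{nk}\varepsilon_k\to\mathrm N(0,\sigma^2\mathbf z^{\mathrm T}\mathbf V_{11}^{-1}\mathbf z)$ in distribution, and the Cramér–Wold device gives (b). □

## 5. Conclusion

Under the assumptions of Li and Lin (2002), the oracle property of SCAD follows from identity (4.1), one second moment bound and the central limit theorem for least squares. The identity also shows why a singular design does no harm. The linear term controls every direction that involves an inactive factor, so the quadratic term needs to be positive only in the active directions. Like the original theorem, the result is local and concerns a fixed true parameter. It makes no assertion about the global minimizer, or about which local minimizer a given algorithm finds.
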